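# Contrastive Generation and Blind Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive generator reads unordered pairs that contain exactly one positive of an unknown target, and it must produce new positives (Li, Han, Jiang and Gao, 2026a). We determine how much such pairs can add to guessing without data. For a countable class, let $\alpha$ be the best fraction of correct outputs that can be guaranteed after a target-dependent number of disjoint pairs. Let $\beta$ be the best fraction achieved by one fixed sequence of guesses.
(1) Every class satisfies $\alpha\ge\frac12$ and $\alpha(1-\beta)\le\frac12$. Equality in the second bound occurs for every $\alpha\in[\frac12,1]$.
(2) If the contrastive closure dimension is finite, then every finite subclass has a point that is positive for at least half of its members. The constant is optimal.
(3) Generation in the limit escapes this barrier. Some class with $\beta=0$ and $\alpha=\frac12$ is generatable in the limit, even under an unknown finite number of corrupted pairs.
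(4) Among classes of $n$ hypotheses that are generatable in this robust sense, the least value of $\beta$ is $\Theta(n^{-1/2})$.

**Keywords:** generation in the limit, contrastive presentations, hallucination rates, lower bounds, traces of set systems

## 1 Introduction

Kleinberg and Mullainathan (2024) proved that positive examples suffice for generation from every countable class of infinite languages. The examples can be worth a great deal. If the class has $n$ disjoint languages, a generator without data is right at most a $1/n$ fraction of the time on some target. After one example it is always right.

Li et al. (2026a) replaced each example by an unordered pair of points with different labels. They characterized generation from a bounded number of pairs by a *contrastive closure dimension*. They also characterized generation in the limit on finite classes. These criteria leave open how diverse the classes that satisfy them can be. Can pairs, like examples, take a generator from almost always wrong to always right?

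**The model.** The target is a hypothesis $h:\mathcal X\to\{0,1\}$ from a known class $\mathcal H$. A pair $\{x,y\}$ is *valid* for $h$ if $h(x)\ne h(y)$. The generator sees one pair per round and answers with a point. A *non-uniform* generator must be right after a number of distinct valid pairs that depends only on $h$. A generator *in the limit* has no such deadline, and it is promised that every positive eventually appears in some pair.

**Two accuracies.** The *guaranteed accuracy* $\alpha(\mathcal H)$ is the best fraction of new positive outputs under a target-dependent deadline. The *blind accuracy* $\beta(\mathcal H)$ is the best fraction for a sequence of distinct guesses fixed in advance. Both are worst cases over the target.

**Two examples.**

- *Disjoint supports.* Take $n\ge2$ disjoint infinite supports. A pair leaves at most two candidates, and the adversary can keep two alive. So $\alpha=\frac12$ and $\beta=\frac1n$.
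- *Parities.* If $h$ is a linear form over $\mathbb F_2$ and $\{x,y\}$ is valid, then $x+y$ is positive. With infinitely many copies of each vector this gives $\alpha=1$. Here a random guess is already right half of the time.

These examples are the two ends of an exact trade-off.

### 1.1 Main results

All classes are countable, and all supports are infinite proper subsets of $\mathcal X$.

**(1) A sharp trade-off.** Every class satisfies
$$\alpha\ \ge\ \tfrac12\qquad\text{and}\qquad \alpha\,(1-\beta)\ \le\ \tfrac12 ,$$
and equality in the second bound is attained for every $\alpha\in[\frac12,1]$ (Theorem 5.1). Accuracy above one half is therefore available only where blind guessing already works a constant fraction of the time. For instance, accuracy $0.9$ requires blind accuracy at least $4/9$. The bound covers randomized generators.

**(2) The reach of the closure dimension.** Suppose that a class is non-uniformly generatable, as it is when its contrastive closure dimension is finite. Then every finite subclass has a point in at least half of its supports, and $\beta\ge\frac13$. If the generator never repeats an output, then $\beta\ge\frac12$. Both occurrences of $\frac12$ are optimal (Corollary 5.4).

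**(3) An escape in the limit.** We construct a class with $\beta=0$ that is generatable in the limit under any finite amount of corruption (Theorem 6.3). On this class one generator is eventually always right, yet no generator can guarantee more than half of its outputs by any deadline.

**(4) The size of an escape.** The table gives the least blind accuracy of a class with $n$ members (Corollary 5.4, Theorems 6.3 and 6.4). We do not determine the exponent in the third row.

| the class is generatable | least value of $\beta$ |
|---|---|
| non-uniformly from pairs, without repeated outputs | $\frac12+o(1)$ |
| in the limit from pairs, with finite corruption | $\Theta(n^{-1/2})$ |
| in the limit from clean pairs | between $\Omega(n^{-2/3})$ and $O(n^{-1/2})$ |
| from positive examples | $1/n$ |

### 1.2 The idea: self-play

A contrastive generator can be fed its own guesses. Suppose that a random guess is positive with probability $m$. Two independent guesses form a valid pair with probability $2m(1-m)$. A generator of accuracy $\alpha$ turns this pair into a new guess, which is positive with probability at least $2\alpha m(1-m)$. For $\alpha>\frac12$ this map pushes small values of $m$ upward, and its nonzero fixed point is $1-\frac1{2\alpha}$. No real data enter the loop.

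To make this precise we guess *cells*, that is, sets of points that a finite family of hypotheses cannot tell apart. Two infinite cells supply as many pairs as any deadline asks for. They need not cover a support, so the argument does not apply to generation in the limit. Our construction exploits this gap.

**Organization.** Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 expresses both accuracies through cells. Section 5 proves the trade-off, and Section 6 treats generation in the limit. Section 7 lists open problems. The two longer proofs are in the appendix.

## 2 Related Work

**Generation in the limit.** Li, Raman and Tewari (2025) characterized uniform and non-uniform generation from positive examples. Every countable class is non-uniformly generatable from such data (see also Charikar and Pabbaraju, 2025), so positive examples obey no analogue of our trade-off. Li et al. (2026b) characterized generation in the limit from positive examples for arbitrary classes.

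**Contrastive generation.** The closest work is Li et al. (2026a). We take from it the model, the description of valid pairs by complementary cells, the ranking of hypotheses by violations, and a diagonal adversary. That paper separates ordinary from uniform generation by a class with an *eventual core*, a fixed sequence whose tail lies in every support. Such a class has $\beta=1$, whereas ours has $\beta=0$. We know of no earlier general bound on the advantage of pairs over guessing.

**Error rates and generation without data.** Strauss, Butoi and Cotterell (2026) and Panigrahi, Wei and Zhang (2026) measure a generator by its fraction of valid outputs. Bai, Panigrahi and Zhang (2026) study generation without samples. Our two accuracies adapt these notions.

**Combinatorial tools.** The self-play recursion resembles the probability amplification of Valiant (1984). Our constructions use the inequality of Harris (1960) and the cycle lemma of Dvoretzky and Motzkin (1947). The lower bounds use the branching count of minimal transversals, as in Erdős and Lovász (1975), and the deletion filter of Chinneck and Dravnieks (1991).

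## 3 Preliminaries

**Setting.** The space $\mathcal X$ is countably infinite. A *class* is a nonempty countable set of hypotheses $h:\mathcal X\to\{0,1\}$ whose supports $\operatorname{supp}(h)=h^{-1}(1)$ are infinite and different from $\mathcal X$. A *family* is a finite class. A *generator* maps finite sequences of pairs to points. A point is *unseen* if it lies in no pair shown so far. An output is *fresh* if it is unseen and differs from all earlier outputs.

**Definition 3.1 (Contrastive generation; Li et al., 2026a).** A *presentation* of $h$ is an infinite sequence of pairs, all valid for $h$, whose union contains $\operatorname{supp}(h)$. In a *finitely corrupted* presentation, finitely many rounds may show invalid pairs.

- $\mathcal H\in\mathsf{CtrGen}$ if one generator, on every presentation of every $h\in\mathcal H$, eventually outputs only unseen positives of $h$.
- $\mathcal H\in\mathrm{Fin}\text{-}\mathsf{CtrGen}$ if the same holds on all finitely corrupted presentations.
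- $\mathcal H$ is *non-uniformly generatable* if there are a generator and numbers $d_h$ such that the output is an unseen positive of $h$ whenever all pairs shown are valid for $h$ and at least $d_h$ of them are distinct. It is *uniformly generatable* if one number serves for all $h$.

**Definition 3.2 (Accuracies).** A possibly randomized generator *guarantees accuracy $a$* if every $h\in\mathcal H$ has a number $d_h$ with the following property. On any sequence of $T\ge d_h$ pairwise disjoint pairs that are valid for $h$, the expected number of outputs that are fresh positives of $h$ is at least $aT$. Let $\alpha(\mathcal H)$ be the supremum of such $a$.

Let $\beta(\mathcal H)$ be the supremum of the numbers $b$ for which some sequence $x_1,x_2,\dots$ of distinct points satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}h(x_t)\ \ge\ b\qquad\text{for every }h\in\mathcal H .$$

The restriction to disjoint pairs only helps the generator. So our upper bounds on $\alpha$ also apply to guarantees on arbitrary sequences of distinct valid pairs.

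We refer to the following results.

**Theorem 3.3 (Li et al., 2026a, Theorems 6.4 and 6.16).**
(a) *A class is uniformly generatable if and only if its contrastive closure dimension is finite.*
(b) *A family lies in $\mathsf{CtrGen}$ if and only if every subfamily whose members have a presentation in common has infinitely many common positives.*

We will not need the definition of the dimension.

## 4 Heavy Patterns and Self-Play

### 4.1 The two accuracies as values

The *pattern* of a point $x$ on a family $\mathcal F$ is the set $\{h\in\mathcal F:h(x)=1\}$. The *cell* of a set $S\subseteq\mathcal F$ consists of the points with pattern $S$. We call $S$ *occupied* if its cell is nonempty, and *heavy* if its cell is infinite.

The heavy patterns of a subfamily $K$ are exactly the sets $S\cap K$ with $S$ heavy for $\mathcal F$, and likewise for occupied patterns. Every hypothesis lies in a heavy pattern, because its support is infinite. A pair is valid for all members of $K$ exactly when its two patterns on $K$ are complementary.

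Call $\mathcal F$ *split* if $S$ and $\mathcal F\setminus S$ are both heavy for some $S$. The *value* of $\mathcal F$ is
$$\operatorname{val}(\mathcal F):=\max_\mu\ \min_{h\in\mathcal F}\ \Pr_{S\sim\mu}[h\in S],$$
where $\mu$ ranges over the distributions on heavy patterns.

**Lemma 4.1 (Value formulas).** *For every class $\mathcal H$,*
$$\beta(\mathcal H)=\inf_{\mathcal F}\operatorname{val}(\mathcal F),\qquad \alpha(\mathcal H)=\inf_{\mathcal F\text{ split}}\operatorname{val}(\mathcal F),$$
*where $\mathcal F$ ranges over the families in $\mathcal H$ and $\inf\varnothing=1$.*

**Proof.** *Upper bounds.* Let $\mathcal F$ be split, and let its finite cells contain $D$ points in total. Two complementary infinite cells give an infinite sequence of disjoint pairs that are valid for all of $\mathcal F$. Run a generator of accuracy $a$ on its first $T\ge\max_{h\in\mathcal F}d_h$ pairs.

For a heavy $S$, let $\mu(S)$ be the expected fraction of rounds with a fresh output in the cell of $S$. These numbers sum to at most $1$. At most $D$ fresh outputs lie in finite cells, so $\sum_{S\ni h}\mu(S)\ge a-D/T$ for all $h\in\mathcal F$. Letting $T\to\infty$ gives $\operatorname{val}(\mathcal F)\ge a$. The same count for a fixed sequence of distinct points gives $\operatorname{val}(\mathcal F)\ge\beta(\mathcal H)$ for every family.

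*Lower bound for $\beta$.* Enumerate $\mathcal H$, and let $\mathcal F_t$ consist of its first $t$ members, or of all members if there are fewer. Independently for each $t$, draw a heavy pattern of $\mathcal F_t$ from an optimal distribution, and let $x_t$ be a new point of its cell. For fixed $h$ and all large $t$, the variables $h(x_t)$ are independent with means at least the infimum. By the strong law of large numbers and countability, almost every outcome works for all $h$.

*Lower bound for $\alpha$.* Let the finite cells of $\mathcal F_m$ contain $D_m$ points. In round $t$, take the largest $m\le t$ with $D_m<t$. One of the $t$ disjoint pairs has both points in infinite cells of $\mathcal F_m$. Let $K$ be the set of members of $\mathcal F_m$ for which this pair is valid. If $K$ is nonempty, it is split. Draw a heavy pattern of $K$ from an optimal distribution, and output a fresh point of its cell. If $m$ does not exist or $K$ is empty, output any fresh point.

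The $i$th hypothesis, when it is the target, lies in $K$ in every round $t>\max\{i,D_i\}$. In each such round the output is positive with probability at least the infimum. So every smaller accuracy is guaranteed. ∎

### 4.2 Self-play

**Lemma 4.2 (Self-play).** *Let $a\ge\frac12$. If every split subfamily of $\mathcal F$ has value at least $a$, then $\operatorname{val}(\mathcal F)\ge1-\frac1{2a}$.*

**Proof.** Two distinct heavy patterns $S,T$ are complementary on their symmetric difference $S\triangle T$, so this family is split. Hence some distribution $\nu_{S,T}$ on the heavy patterns of $\mathcal F$ contains each $h\in S\triangle T$ with probability at least $a$. Choose $\nu_{S,S}$ arbitrarily.

Let $\mu_0$ be uniform on the heavy patterns, and let $0<\varepsilon<1$. By Brouwer's fixed-point theorem, some distribution $\mu$ satisfies
$$\mu=\varepsilon\mu_0+(1-\varepsilon)\sum_{S,T}\mu(S)\mu(T)\,\nu_{S,T}.$$
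Fix $h$, and put $m:=\Pr_{S\sim\mu}[h\in S]$. The first term gives $m>0$. The second gives $m\ge(1-\varepsilon)\cdot2m(1-m)\cdot a$. Dividing by $m$, we get $m\ge1-\frac1{2a(1-\varepsilon)}$. Now let $\varepsilon\to0$. ∎

### 4.3 Building classes from patterns

Let $\mathcal M$ be a collection of subsets of a finite nonempty set $I$. Assume that each element of $I$ lies in some but not all members of $\mathcal M$, and that any two elements are separated by some member. The *class with patterns $\mathcal M$* lives on $\mathcal M\times\mathbb N$. It has one hypothesis for each $i\in I$, positive at $(S,t)$ exactly when $i\in S$. Its occupied patterns are the members of $\mathcal M$, and all of them are heavy.

Let $\mathcal H_1,\mathcal H_2,\dots$ be such classes, with patterns $\mathcal M_1,\mathcal M_2,\dots$, and fix a default member of each $\mathcal M_j$. Their *join* is their disjoint union on the following countable space. A point is a tuple $(t;S_1,S_2,\dots)$ with $t\in\mathbb N$ and $S_j\in\mathcal M_j$, in which all but finitely many $S_j$ are the default. A hypothesis $h\in\mathcal H_j$ is positive there exactly when $h\in S_j$.

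**Lemma 4.3 (Joins).** *The join has $\alpha=\inf_j\alpha(\mathcal H_j)$ and $\beta=\inf_j\beta(\mathcal H_j)$.*

**Proof.** Write a family $\mathcal F$ as the union of its nonempty parts $\mathcal F\cap\mathcal H_j$. Its heavy patterns are exactly the unions of one heavy pattern from each part. So $\mathcal F$ is split if and only if every part is. Product distributions and marginals show that its value is the least value of a part. Apply Lemma 4.1. ∎

## 5 The Trade-off at Every Accuracy

### 5.1 The bound and its sharpness

**Theorem 5.1 (Trade-off).** *Every class satisfies*
$$\alpha(\mathcal H)\ge\tfrac12\qquad\text{and}\qquad\beta(\mathcal H)\ \ge\ 1-\frac1{2\alpha(\mathcal H)} .$$
*For every $a\in[\frac12,1]$, some class has $\alpha=a$ and $\beta=1-\frac1{2a}$.*

Sharpness rests on two constructions.

**Example 5.2 (Parities).** Let $V$ be the space of finitely supported sequences over $\mathbb F_2$. On $\mathcal X=V\times\mathbb N$, put $h_v(x,i):=\langle x,v\rangle$ for $v\in V\setminus\{0\}$. After one valid pair $\{(x,i),(y,j)\}$, every point $(x+y,t)$ is positive. So the class is uniformly generatable without repeated outputs, and $\alpha=1$.

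Now consider the $2^m-1$ hypotheses $h_v$ with $v$ supported on the first $m$ coordinates. Each point is positive for at most $2^{m-1}$ of them. Letting $m\to\infty$ gives $\beta\le\frac12$.

**Proposition 5.3 (Thinned parities).** *For all $a\in(\frac12,1)$ and $b>1-\frac1{2a}$, some finite class of the form in Section 4.3 has $\alpha\ge a$ and $\beta\le b$.*

**Proof sketch.** Place a copy of a finite parity class at each typical vertex of a biased cube. Allow a pattern to be nonzero only on an increasing event of probability at most $s\approx2-\frac1a$. By Harris's inequality, the sum of two patterns lives on an event of probability at most $2s-s^2$. Requiring one random coordinate to equal $1$ brings the probability back to $s$, and it keeps each hypothesis with probability at least $a$. Each pattern has weight at most about $s/2$. Appendix A gives the full proof. ∎

**Proof of Theorem 5.1.** A split family has value at least $\frac12$, as the uniform distribution on two complementary heavy patterns shows. So $\alpha\ge\frac12$ by Lemma 4.1. Lemmas 4.1 and 4.2 give the bound on $\beta$.

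For sharpness it suffices to find a class with $\alpha\ge a$ and $\beta\le1-\frac1{2a}$, since the bound then forces both equalities. For $a=1$, use Example 5.2. For $a<1$, choose $a_j\in(a,1)$ tending to $a$. Apply Proposition 5.3 with $a_j$ and $b_j=1-\frac1{2a_j}+\frac1j$, and take the join of the resulting classes (Lemma 4.3). ∎

### 5.2 Classes of finite closure dimension

Definition 3.1 lets a generator output the same unseen point forever. A variant of self-play handles this freedom.

**Corollary 5.4 (Half of every subclass).** *Let $\mathcal H$ be non-uniformly generatable. By Theorem 3.3(a), this includes every class of finite contrastive closure dimension.*

(a) *Every family $\mathcal F\subseteq\mathcal H$ has a point that is positive for at least $|\mathcal F|/2$ of its members.*

(b) *$\beta(\mathcal H)\ge\frac13$.*

(c) *If the generator never repeats an output, then $\beta(\mathcal H)\ge\frac12$.*

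*The constants in (a) and (c) are optimal, even for classes that are uniformly generatable from one pair.*

**Proof.** Let $K\subseteq\mathcal H$ be a family with a heavy pattern whose complement is occupied. Infinitely many pairs are valid for all of $K$. After $\max_{h\in K}d_h$ of them, the generator outputs an unseen common positive. Therefore:

1. $K$ has a common positive.
2. If $K$ has a common negative $z$, then it has infinitely many common positives. Otherwise we could also show the pair $\{x,z\}$ for every common positive $x$, and no correct output would remain.

(a) Let $T$ be an occupied pattern of $\mathcal F$ and $S$ a heavy one. By the first fact, applied to $S\triangle T$ when this set is nonempty, some occupied pattern $T'$ contains $S\triangle T$. Drawing $S$ uniformly defines a Markov chain $T\mapsto T'$ on the occupied patterns. Fix a stationary distribution.

For $h\in\mathcal F$, put $m:=\Pr[h\in T]$ and $s:=\Pr[h\in S]>0$. Stationarity gives $m\ge m(1-s)+(1-m)s$, that is, $m\ge\frac12$. So the expected size of $T$ is at least $|\mathcal F|/2$.

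(b) Let $Z$ be a heavy pattern of $\mathcal F$. The members of $\mathcal F\setminus Z$ have a common negative. By the second fact, every split subfamily of $\mathcal F\setminus Z$ has value $1$. By Lemma 4.2, some random heavy pattern $Z'$ of $\mathcal F$ contains each $h\notin Z$ with probability at least $\frac12$. Under a stationary distribution of the chain $Z\mapsto Z'$, each $m=\Pr[h\in Z]$ satisfies $m\ge\frac12(1-m)$. So $\operatorname{val}(\mathcal F)\ge\frac13$, and Lemma 4.1 applies.

(c) Such a generator shows that $\alpha=1$. Apply Theorem 5.1.

Optimality is Example 5.2. ∎

## 6 Escaping the Barrier in the Limit

A presentation must cover every positive of the target. We design a class in which covering them refutes almost all rivals, while the few survivors always have infinitely many common positives.

### 6.1 The cyclic class

**Definition 6.1 (Cyclic class).** Let $q\ge2$. Partition a finite set into nonempty *blocks* $B_1,\dots,B_q$, with indices read modulo $q$. An index $i$ is *open* for a set $F$ if
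$$|F\cap(B_{i+1}\cup\dots\cup B_{i+t})|<3t\qquad\text{for }t=1,\dots,q-1 .$$
Let $\mathcal M$ consist of the sets $S$ for which there is an index $i$ such that $B_i\subseteq S$ and $i$ is open for $S$. The *cyclic class* is the class with patterns $\mathcal M$.

Whether $i$ is open for $F$ does not depend on $F\cap B_i$. Each block is a pattern, and so is each block with one element added. Hence $\mathcal M$ meets the conditions of Section 4.3. Every pattern has at most $\max_i|B_i|+3q-4$ elements.

**Lemma 6.2 (Threshold at $3q$).** *Let $F$ be a set of hypotheses of the cyclic class.*

(a) *If $|F|<3q$, then some pattern contains $F$.*

(b) *If $|F|=3q$, then every hypothesis $h$ of the class lies in a pattern $S$ such that no pattern $S'$ satisfies $S'\cap F=F\setminus S$.*

**Proof.** Let $W:\mathbb Z\to\mathbb Z$ be a walk with increments $W(j)-W(j-1)=|F\cap B_j|-3$.

(a) This is the cycle lemma. The walk tends to $-\infty$, so there is a last index $i\ge0$ at which it attains its maximum over $\mathbb N$. This index is open for $F$, and $B_i\cup F$ is a pattern.

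(b) Let $h\in B_p$. Suppose first that $F$ meets every block. Let $S$ consist of $B_p$ and one element of $F$ from each other block. Then $S$ is a pattern. Every pattern $S'$ contains a whole block, so it meets $F\cap S$. Thus $S'\cap F\ne F\setminus S$.

Now suppose that $F$ misses a block $B_z$. The walk has period $q$. Shift it so that its maximum is $0$, and let $p_0$ be the largest integer below $p$ with $W(p_0)=0$. Then $p\le p_0+q$. Call $j\in(p_0,p_0+q]$ *marked* if
$$W(j)=0,\qquad\text{or}\qquad j<p\ \text{ and }\ W(j)=-1 .$$
The index $p_0+q$ is marked. A marked $j$ has $|F\cap B_j|=3+W(j)-W(j-1)\ge2$.

Let $A$ consist of $h$ and one element of $F\cap B_j$ for each marked $j$. It has at most two elements in each block. So $S:=B_z\cup A$ is a pattern that contains $h$, and $F\setminus S=F\setminus A$.

Assume that some pattern $S'$ has $S'\cap F=F\setminus A$. Choose $i\in(p_0,p_0+q]$ that is open for $S'$ with $B_i\subseteq S'$. Then $i$ is unmarked, because $S'$ avoids $A\cap F$. Let $j$ be the next marked index, so that $i<j<i+q$. There are three cases.

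| case | $W(i)$ | $W(j)$ | elements of $A$ in $B_{i+1}\cup\dots\cup B_j$ |
|---|---|---|---|
| $j<p$ | $\le-2$ | $\ge-1$ | $1$ |
| $i<p\le j$ | $\le-2$ | $0$ | $\le2$ |
| $p\le i$ | $\le-1$ | $0$ | $1$ |

These blocks contain $3(j-i)+W(j)-W(i)$ elements of $F$. In every case they therefore contain at least $3(j-i)$ elements of $F\setminus A\subseteq S'$. So $i$ is not open for $S'$, a contradiction. ∎

**Theorem 6.3 (Escape).**
(a) *For every $n\ge4$, some class of $n$ hypotheses lies in $\mathrm{Fin}\text{-}\mathsf{CtrGen}$ and has $\beta<4/\sqrt n$.*
(b) *Some countable class lies in $\mathrm{Fin}\text{-}\mathsf{CtrGen}$ and has $\beta=0$ and $\alpha=\frac12$.*

**Proof.** (a) Take the cyclic class on $n$ hypotheses with $q=\lceil\sqrt{n/3}\,\rceil$ blocks of size at most $\lceil n/q\rceil$. Every pattern has at most $\lceil n/q\rceil+3q-4\le2\sqrt{3n}$ elements. Averaging over the hypotheses gives $\beta\le2\sqrt3/\sqrt n<4/\sqrt n$.

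A *violation* of a hypothesis is a round whose pair is invalid for it. In each round the generator selects the $\min\{n,3q-1\}$ hypotheses with the fewest violations so far. By Lemma 6.2(a), some pattern contains them all. The generator outputs a fresh point with this pattern.

Fix a finitely corrupted presentation of a target $h$. Let $K$ be the set of hypotheses with finitely many violations, so that $h\in K$. Eventually every member of $K$ has fewer violations than every non-member. It therefore suffices to show that $|K|<3q$.

Otherwise, take $F\subseteq K$ with $|F|=3q$, and let $S\ni h$ be the pattern from Lemma 6.2(b). Its cell is an infinite set of positives of $h$, so points of this cell appear in infinitely many rounds. In one of these rounds the pair is valid for all of $F$. The other point of that pair has a pattern $S'$ with $S'\cap F=F\setminus S$, which is impossible.

(b) Take the join of the classes from (a). It has $\beta=0$ by Lemma 4.3, and hence $\alpha=\frac12$ by Theorem 5.1. In round $t$, apply the selection rule of (a) separately to each of the first $t$ classes. Output a fresh point whose first $t$ pattern coordinates are the chosen patterns. Inside the join each class keeps its patterns, all with infinite cells. So the proof of (a) applies to the class that contains the target. ∎

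### 6.2 How many hypotheses an escape needs

The cyclic class is optimal, up to a constant factor, among robustly generatable classes.

**Theorem 6.4 (Lower bounds).** *Let $\mathcal H$ have $n$ members.*

(a) *If $\mathcal H\in\mathrm{Fin}\text{-}\mathsf{CtrGen}$, then at least $(n/10)^{1/2}$ members have infinitely many common positives, and $\beta(\mathcal H)\ge\frac17n^{-1/2}$.*

(b) *If $\mathcal H\in\mathsf{CtrGen}$, then at least $(n/13)^{1/3}$ members have infinitely many common positives, and $\beta(\mathcal H)\ge\frac14n^{-2/3}$.*

**Proof sketch.** Let $k$ be the largest size of a heavy pattern. If every proper subset of a family is a heavy pattern, then its members share a presentation. By Theorem 3.3(b), the full set must then be heavy too.

So in a generatable class, a family $F$ without infinitely many common positives must also miss some pattern $F\setminus A$ with $A\ne\varnothing$. Every heavy pattern that contains $F\setminus A$ then meets $A$. This confines the elements of $A$, one after another, to sets of size $k$. For large $n$ these coincidences are too rare to occur in every family of size $k+1$. Under corruption we may also prescribe one element of $A$, which saves a factor of $k$. Appendix B gives the full proof. ∎

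## 7 Conclusion

Under a deadline, disjoint contrastive pairs always give accuracy one half. Any further gain is limited by blind guessing through the sharp inequality $\alpha(1-\beta)\le\frac12$. In particular, the contrastive closure dimension is finite only for classes whose supports overlap heavily. Without a deadline, the promise that all positives appear takes a generator from blind accuracy zero to eventual perfect accuracy.

Two gaps remain.

(i) *Clean data.* The least blind accuracy of an $n$-member class in $\mathsf{CtrGen}$ lies between $\frac14n^{-2/3}$ and $4n^{-1/2}$. What is the exponent?

(ii) *Repeated outputs.* The best constant in Corollary 5.4(b) lies between $\frac13$ and $\frac12$. What is its value?

# Appendix

## A Proofs for Section 5

We use Harris's inequality in the following form: under a product measure on $\{0,1\}^m$, two decreasing events $D,D'$ satisfy $\Pr[D\cap D']\ge\Pr[D]\Pr[D']$.

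**Proof of Proposition 5.3.** We define the class and then bound its two accuracies.

*The class.* Since $2-\frac1a<2b$, we can choose $\theta\in(a,1)$ and $s$ with
$$2-\tfrac1\theta<s<\min\{1,2b\}.$$
Then $\delta:=s-\theta(2s-s^2)$ is positive. Let $\mathbb P$ be the measure on $\{0,1\}^m$ whose coordinates are independent with mean $\theta$. Let $\Omega$ be the set of strings with at least $am+\delta^{-2}$ ones. As $m\to\infty$ we have $\mathbb P(\Omega)\to1$. Take $m$ so large that $\Omega\ne\varnothing$ and $\theta^{am}\le s$.

The hypotheses are the pairs $(\omega,v)$ with $\omega\in\Omega$ and $v\in\mathbb F_2^m\setminus\{0\}$. Call a map $\ell:\{0,1\}^m\to\mathbb F_2^m$ *admissible* if it vanishes outside some increasing event of probability at most $s$. The patterns are the sets
$$S_\ell:=\{(\omega,v):\langle\ell(\omega),v\rangle=1\},\qquad\ell\text{ admissible}.$$
The zero map is admissible. So is every map supported on a single $\omega\in\Omega$, because the strings above $\omega$ have probability at most $\theta^{am}$. These maps already ensure the conditions of Section 4.3.

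*Blind accuracy.* Draw $\omega$ from $\mathbb P$ conditioned on $\Omega$, and draw $v\ne0$ uniformly and independently. Each pattern contains $(\omega,v)$ with probability at most
$$\frac{s}{\mathbb P(\Omega)}\cdot\frac{2^{m-1}}{2^m-1}.$$
By averaging, this bounds the value of the class, and hence $\beta$. The bound tends to $s/2<b$, so $\beta\le b$ for large $m$.

*Guaranteed accuracy.* Let $K$ be a split subfamily. Then
$$K\subseteq S_\ell\triangle S_{\ell'}=S_{\ell+\ell'}$$
for some admissible $\ell,\ell'$. Let $U$ be the union of their two increasing events. Harris's inequality, applied to the complements, gives $\mathbb P(U)\le2s-s^2$.

Put $c_i:=\operatorname{Cov}(\mathbf 1_U,\omega_i)$. The centered coordinates are orthogonal and have variance at most $1$, so Bessel's inequality gives $\sum_ic_i^2\le1$. Call $i$ *good* if $c_i\le\delta$. At most $\delta^{-2}$ coordinates are not good. For a good $i$,
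$$\mathbb P\big(U\cap\{\omega_i=1\}\big)=\theta\,\mathbb P(U)+c_i\le\theta(2s-s^2)+\delta=s .$$
This event is increasing, so the map $\ell_i(\omega):=\omega_i\,(\ell(\omega)+\ell'(\omega))$ is admissible.

A hypothesis $(\omega,v)\in K$ lies in $S_{\ell_i}$ exactly when $\omega_i=1$. Every $\omega\in\Omega$ has at least $am$ good coordinates equal to $1$. So for a uniformly random good $i$, the pattern $S_{\ell_i}$ contains each member of $K$ with probability at least $a$. Thus $\operatorname{val}(K)\ge a$, and $\alpha\ge a$ by Lemma 4.1. ∎

## B Proofs for Section 6

Let $\mathcal H$ have $n$ members, and let $k\ge1$ be the largest size of a heavy pattern of $\mathcal H$. A *face* is a subset of a heavy pattern. So a family is a face exactly when it has infinitely many common positives.

A *trace* on $Q\subseteq\mathcal H$ is a set $S\cap Q$ with $S$ heavy. The set $Q$ is *shattered* if all its subsets are traces on $Q$. Subsets of shattered sets are shattered, and shattered sets are faces.

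### B.1 Finite corruption

**Lemma B.1.** *Let $\mathcal H\in\mathrm{Fin}\text{-}\mathsf{CtrGen}$, $Q\subseteq\mathcal H$ and $w\in\mathcal H\setminus Q$. If every subset of $Q$ is a trace on $Q\cup\{w\}$, then $Q\cup\{w\}$ is a face.*

**Proof.** Singletons are faces, so let $Q\ne\varnothing$. Suppose that the set $C$ of common positives of $Q\cup\{w\}$ is finite. By assumption, each point $x$ has a partner $y$ with $w(y)=0$ whose pattern on $Q$ is complementary to that of $x$. The pair $e_x:=\{x,y\}$ is valid for all of $Q$. It is also valid for $w$ when $w(x)=1$.

We use the diagonal construction of Li et al. (2026a) against a given generator. First show $e_x$ for all $x\in C$. In stage $j$, show $e_x$ for the $j$th point $x$ of $\mathcal X$. Then show the pairs $e_x$ along an enumeration of $\operatorname{supp}(w)$ until the generator outputs an unseen positive of $w$. Each stage ends, because an endless stage would produce a finitely corrupted presentation of $w$.

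The resulting sequence is a clean presentation of every member of $Q$. Infinitely many outputs lie in $\operatorname{supp}(w)\setminus C$, and each of them is negative for some member of $Q$. So the generator fails on some member of $Q$. ∎

**Lemma B.2.** *If $\mathcal H\in\mathrm{Fin}\text{-}\mathsf{CtrGen}$, then $n\le10k^2$.*

**Proof.** We count blockers, show that most faces are shattered, and then count the extensions of shattered sets. Give a set $R$ the weight $\lambda^{|R|}$, where $\lambda:=\frac1{4k}$. Let $Z$ be the total weight of the faces.

*Blockers.* A *blocker* of a face $B$ is an inclusion-minimal set $A\subseteq\mathcal H\setminus B$ that meets every heavy pattern containing $B$. Blockers are nonempty.

A face has at most $k^t$ blockers of size $t$. To see this, fix an order on the heavy patterns, and list a blocker $A$ one element at a time. While the list is incomplete, minimality gives a heavy pattern that contains $B$ and avoids the listed elements. The first such pattern contains a further element of $A$, which leaves at most $k$ choices. Summing over the blockers of $B$, we get
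$$\sum_A\lambda^{|A|}\le\sum_{t\ge1}4^{-t}=\tfrac13,\qquad\sum_A|A|\lambda^{|A|}\le\sum_{t\ge1}t\,4^{-t}=\tfrac49.\tag{1}$$

*Most faces are shattered.* Let $R$ be a face that is not shattered. Choose a minimal $A\subseteq R$ such that $R\setminus A$ is not a trace on $R$. Then $A$ is a blocker of the face $R\setminus A$. By (1), such faces $R$ have total weight at most $Z/3$. So the shattered sets have total weight at least $2Z/3$.

*Extensions.* Give the weight $\lambda^{|Q|+1}$ to each pair $(Q,w)$ with $Q$ shattered and $w\notin Q$. The total weight is at least $\frac23\lambda(n-k)Z$. The pairs for which $R:=Q\cup\{w\}$ is a face contribute at most $kZ$, because each face arises from at most $k$ pairs.

Suppose that $R$ is not a face. By Lemma B.1, there is a set $A\subseteq R$ with $w\in A$ such that $R\setminus A$ is not a trace on $R$. Choose $A$ minimal with these properties, and put $B:=R\setminus A$. The set $B\subseteq Q$ is a face, and every heavy pattern that contains $B$ meets $A$.

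Each $A'\subsetneq A$ is avoided by some heavy pattern that contains $B$. If $w\in A'$, this follows from the minimality of $A$. If $w\notin A'$, it follows because $Q$ is shattered. So $A$ is a blocker of $B$. The triple $(B,A,w)$ determines $(Q,w)$, so by (1) these pairs contribute at most $\frac49Z$.

Altogether $\frac{n-k}{6k}\le k+\frac49$. Hence $n\le6k^2+\frac{11}3k\le10k^2$. ∎

### B.2 Clean data

**Lemma B.3.** *If $\mathcal H\in\mathsf{CtrGen}$, then $n\le13k^3$.*

**Proof.** We extract a minimal non-shattered set from a random sample, and we show that it forces a chain of unlikely events.

*A missing trace.* Every non-shattered $F$ has a nonempty subset $A$ such that $F\setminus A$ is not a trace on $F$. Otherwise $F$ itself is the only missing trace. Then every positive of a member of $F$ has a partner with the complementary pattern on $F$. Listing these pairs gives a presentation of all members at once. But $F$ has only finitely many common positives, contrary to Theorem 3.3(b).

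*The deletion filter.* Put $m:=k+1$. We may assume that $n\ge m$. Let $(h_1,\dots,h_m)$ be a uniformly random sequence of distinct hypotheses. We identify a set of indices with the corresponding set of hypotheses.

For $I\subseteq[m]$, start with $C_0(I)=Q_0(I)=I$. For $i=1,\dots,m$, put
$$Q_i(I):=C_{i-1}(I)\setminus\{i\},\qquad C_i(I):=\begin{cases}C_{i-1}(I)&\text{if }Q_i(I)\text{ is shattered},\\ Q_i(I)&\text{otherwise.}\end{cases}$$
These sets depend only on the hypotheses $h_j$ with $j\in I$. Write $C_i:=C_i([m])$. The set $[m]$ is too large to be shattered, so $F:=C_m$ is a minimal non-shattered set.

*Claim.* For every nonempty $B\subseteq F$, there is $i\in\{0,\dots,m\}$ such that $Q_i([m]\setminus B)$ is shattered and contains $F\setminus B$.

Let $i$ be least such that $C_i\setminus B$ is shattered. It exists because $F\setminus B$ is shattered. If $i=0$, the claim holds. Otherwise we show by induction that $C_j([m]\setminus B)=C_j\setminus B$ for $j<i$.

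- If the full run deletes $j$, then $C_j\setminus B$ is not shattered, so the run on $[m]\setminus B$ deletes $j$ too.
- If the full run keeps $j$, then $C_{j-1}\setminus\{j\}$ and all its subsets are shattered, so the run on $[m]\setminus B$ does not change either.

At step $i$ the full run must delete $i$, because $C_i\setminus B\ne C_{i-1}\setminus B$. Hence $Q_i([m]\setminus B)=C_i\setminus B$, which proves the claim.

*A chain of coincidences.* Choose a nonempty $A\subseteq F$ such that $F\setminus A$ is not a trace on $F$, and let $t:=|A|$. We order $A$ as $a_1,\dots,a_t$ recursively.

Given $a_1,\dots,a_{s-1}$, put $B_s:=A\setminus\{a_1,\dots,a_{s-1}\}$. The claim gives an index $i_s$ such that $Q:=Q_{i_s}([m]\setminus B_s)$ is shattered and contains $F\setminus B_s$. Let $S_s$ be the first heavy pattern, in a fixed order, whose trace on $Q$ is $Q\setminus A$. It contains $F\setminus A$ and avoids $h_{a_1},\dots,h_{a_{s-1}}$. Its trace on $F$ cannot be $F\setminus A$. So we can choose $a_s\in B_s$ with
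$$h_{a_s}\in S_s.\tag{2}$$

*Counting.* Now fix $t$, distinct indices $a_1,\dots,a_t$, and indices $i_1,\dots,i_t$ in advance. For each $t$ there are at most $(m(m+1))^t$ choices. Put $A:=\{a_1,\dots,a_t\}$ and define $S_s$ by the rule above, with $S_s:=\varnothing$ if $Q$ is not shattered.

The set $S_s$ has at most $k$ elements, and it depends only on the $h_j$ with $j\notin\{a_s,\dots,a_t\}$. Expose the hypotheses with indices outside $A$ first, and then $h_{a_1},\dots,h_{a_t}$ in this order. Each $h_{a_s}$ is uniform on at least $n-k$ hypotheses. So (2) holds for all $s$ with probability at most $(k/(n-k))^t$.

Every outcome satisfies (2) for some choice of the indices. Therefore
$$1\le\sum_{t=1}^m\left(\frac{k(k+1)(k+2)}{n-k}\right)^{t}.$$
The ratio must exceed $\frac12$. Hence $n<k+2k(k+1)(k+2)\le13k^3$. ∎

### B.3 From large patterns to blind accuracy

**Proof of Theorem 6.4.** Put $(c,\gamma):=(10,\frac12)$ in case (a) and $(c,\gamma):=(13,\frac13)$ in case (b). Lemmas B.2 and B.3 give $k\ge(n/c)^\gamma$, which is the first assertion in each case.

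A generator for $\mathcal H$ also works for every subclass. So any $r$ hypotheses include a face of size at least $(r/c)^\gamma$. Remove such faces one after another until no hypothesis remains. By concavity, each removal lowers $r^{1-\gamma}$ by at least
$$(1-\gamma)\,r^{-\gamma}\,(r/c)^\gamma=(1-\gamma)\,c^{-\gamma}.$$
Hence at most $c^\gamma n^{1-\gamma}/(1-\gamma)$ heavy patterns cover $\mathcal H$. This number is below $7n^{1/2}$ in case (a) and below $4n^{2/3}$ in case (b). The uniform distribution on these patterns bounds the value of every subfamily from below, and Lemma 4.1 gives the bounds on $\beta$. ∎
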